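\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\title{How Violations of Surrogacy Compound: Sharp Bounds on Long-Term Treatment Effects from a Chain of Short Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
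We derive the identified set of a long-term average treatment effect when the experiment reaches the outcome only through a chain of short panels and surrogacy may fail at every link. Each failure is limited by a copula, as in the one-link analysis of \citet{fan2026}. A variational formula gives the sharp bounds for any number of links and any state space. Our main theorem determines their limit when the panels come from a diffusion and the links are many. The limit is the value of a controlled conservation law, and the copula enters it through a single function, the weighted surrogate index of a normal shock. It follows that, over $T$ links spanning a fixed horizon, dependence of order $T^{-1/2}$ per link is the exact threshold between point identification and bounds that make no use of the surrogates. For a scalar state we solve the limit in two regimes. In the long run, Gaussian, Frank, and Clayton violations accumulate into probit, logit, and complementary log-log selection on the state.
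\end{abstract}

\section{Introduction}

The outcome that matters for a decision often lies beyond the reach of any one data set. An early childhood program is judged by earnings over a lifetime \citep{garcia2020}. A labor force survey replaces its households after a few interviews, and an online platform loses track of users as their identifiers expire. In such cases the researcher connects the experiment to the outcome in steps, with a different short panel for each step.

The surrogate index of \citet{athey2025} justifies one such step. If treatment and outcome are independent given the short-term outcomes \citep{prentice1989}, and the samples are comparable, then the average treatment effect (ATE) equals the effect on the predicted outcome. \citet{fan2026} relax this surrogacy assumption. They describe the remaining dependence by a conditional copula and express the ATE through weighted surrogate indices (WSIs). When the copula lies between two known ones, those two give the sharp bounds.

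Two questions remain open after their analysis. The first is what can be learned when no sample contains both the surrogates and the outcome. The second is how much dependence to allow, since their copula involves two variables that are never seen together. Dependence over \emph{one period} is easier to judge, because an experiment followed for two waves reveals it for that period. Both questions lead to the same problem: how do one-period violations of surrogacy compound?

This paper solves that problem. The one-link result cannot simply be repeated. A violation today changes who is treated among the units in each state tomorrow, and with it the room for tomorrow's violation. As a result, the ATE is no longer monotone in the copulas. Theorem~\ref{thm:dual} gives the sharp bounds as an infimum over sequences of intermediate indices. With surrogacy unrestricted, the formula becomes a minimum cut, and it yields a finite-sample confidence bound whose margin does not grow with the number of panels. For Gaussian panels it becomes finite dimensional, and for autoregressions it is explicit.

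Our main result, Theorem~\ref{thm:limit}, describes long chains. For diffusion panels in any dimension, the sharp bounds converge to those of a conservation law in which treated units move through the population at a rate limited by a WSI. This has three consequences. First, there is an exact tolerance for violations of surrogacy. Below it the identified set shrinks to a point, and above it the set expands to the interval one would report with no surrogates at all. Second, for a scalar state and a fixed copula, including the worst case, the limiting bounds are given by a least-action formula. Third, violations at the critical size settle in the long run into a single-index selection model. Models of that form are commonly postulated in sensitivity analysis \citep{scharfstein1999}. Here the link function and the index are both derived.

Dynamic versions of the surrogate index obtain point identification from exact Markov or surrogacy restrictions \citep{battocchi2021,tran2024}. Other recent work adds proxies or instruments to a two-sample design \citep{hung2026,liu2026}. Worst-case bounds for one link go back to \citet{cross2002} and \citet{fan2014}. Sequential sensitivity analyses such as \citet{kallus2020} concern confounding of actions that are recorded in every period. Duality for unrestricted overlapping marginals is studied by \citet{ruschendorf1991} and \citet{embrechts2010}, and our worst-case formula is a form of the theorem of \citet{ford1956}. We are not aware of earlier sharp bounds for copula-restricted chains, or of a limit theorem for them.

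Several mathematical ideas have relatives elsewhere. A process with the same one-step laws as a Markov chain can mix in about the square root of the time \citep{chen1999,diaconis2000,eberle2024}, and this mechanism underlies our worst-case horizon. \citet{demeyer2010} shows that long sums of law-invariant functionals of martingale increments are governed by the functional's value at the normal law. Continuity equations with concave mobility appear in \citet{dolbeault2009}.

Section~\ref{sec:setup} describes the data. Section~\ref{sec:id} derives the identified set and specializes it to the worst case and to Gaussian panels. Section~\ref{sec:limit} treats long chains, and Section~\ref{sec:end} concludes. All proofs are in the appendices.

\section{Setup and Identification Under Surrogacy}\label{sec:setup}

Let $W\in\{0,1\}$ be the treatment. Let $S_0(w),\dots,S_T(w)$ be potential states with values in standard Borel spaces, and put $S_t:=S_t(W)$. The long-term outcome is $Y(w):=y(S_T(w))$ for a known function $y$. We assume that $Y:=Y(W)$ is integrable, and we study $\tau:=\E[Y(1)-Y(0)]$.

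\begin{assumption}[Randomized Treatment]\label{as:rand}
$W$ is independent of the potential states, and $p:=\Pp(W=1)\in(0,1)$.
\end{assumption}

\begin{assumption}[Comparable Panels]\label{as:data}
The data identify the law of $(W,S_0)$ and, for $t=1,\dots,T$, the law $Q_t$ of $(S_{t-1},S_t)$.
\end{assumption}

We call $(S_{t-1},S_t)$ the $t$-th \emph{link}. As in \citet{fan2026}, the panels pool treated and untreated units and do not record $W$. It is enough that each panel reveal the conditional law of $S_t$ given $S_{t-1}$, since the $Q_t$ can then be built recursively. The process is not assumed to be Markov. We write $\rho_t(s):=\Pp(W=1\mid S_t=s)$ for the surrogacy score at date $t$. Only $\rho_0$ is observed.

\begin{remark}
The state may contain covariates and lags. A window of recent waves gives a rotating panel. The full history gives one long panel, with surrogacy relaxed period by period. The case $T=1$, $S_1=Y$ is the two-sample design of \citet{athey2025} and \citet{fan2026} with a constant propensity score.
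\end{remark}

Assumption~\ref{as:rand} gives
\begin{equation}\label{eq:tau}
\tau=\frac{\E[WY]-p\,\E[Y]}{p(1-p)},
\end{equation}
so the only unknown is $\E[WY]$.

\begin{definition}[Chained Surrogate Index]
Let $\mu_T:=y$ and $\mu_{t-1}(s):=\E[\mu_t(S_t)\mid S_{t-1}=s]$. Let $\tau_\Pi$ be the ATE on $\mu_0(S_0)$.
\end{definition}

By telescoping,
\begin{equation}\label{eq:bias}
\tau-\tau_\Pi=\frac{1}{p(1-p)}\sum_{t=1}^T\E\big[W\{\mu_t(S_t)-\mu_{t-1}(S_{t-1})\}\big].
\end{equation}
If $W$ and $S_t$ are independent given $S_{t-1}$ at every link, each term vanishes and $\tau=\tau_\Pi$.

\section{The Identified Set Without Surrogacy}\label{sec:id}

\subsection{Copula Bounds and Weighted Surrogate Indices}

For each link fix a copula $C_t$ that is concave in each argument. Examples are the independence copula $\Pi$, the upper Fr\'echet bound $C_+$, and the Gaussian, Frank, Plackett, Clayton, and Gumbel copulas with positive dependence. For $(U,V)\sim C_t$, put
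\[
\bar C_t(u,a):=\Pp(U>1-u,\;V>1-a),\qquad k_t(u,a):=\Pp(V>1-a\mid U=u).
\]
Then $\bar C_t$ is concave in each argument, and $k_t$ is nondecreasing in $u$.

\begin{assumption}[Bounded Violation]\label{as:cop}
For every $t$ and every event $A$ determined by $(S_{t-1},S_t)$,
\[
\Pp(A,\,W=1\mid S_{t-1})\le \bar C_t\big(\Pp(A\mid S_{t-1}),\,\rho_{t-1}(S_{t-1})\big)\quad\text{a.s.}
\]
\end{assumption}

In words, given the current state, no scalar index of the next state is more concordant with $W$ than $C_t$ allows. The restriction is two-sided, because an index can change sign. For $C_t=\Pi$ it is surrogacy, and for $C_t=C_+$ it is void. On any link that the experiment itself covers, it involves only observed variables.

\begin{definition}[Maximal Weighted Index]
For an integrable $D=D(S_{t-1},S_t)$ and $a\in[0,1]$, let
\[
\Lambda_t(D,a):=\int_0^1F_D^{-1}(u\mid S_{t-1})\,k_t(u,a)\,du,\qquad
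\Gamma_t(D):=\max_{a\in[0,1]}\Lambda_t(D,a).
\]
\end{definition}

The ratio $\Lambda_t(D,a)/a$ is the treated-arm WSI of \citet{fan2026} for outcome $D$ and surrogacy score $a$. We maximize over $a$ because the score is unknown after date $0$. Under $\Pi$ we have $\Gamma_t(D)=(\E[D\mid S_{t-1}])_+$, and under $C_+$ we have $\Gamma_t(D)=\E[D_+\mid S_{t-1}]$.

\subsection{Sharp Bounds on the ATE}

\begin{theorem}[Identified Set]\label{thm:dual}
Under Assumptions~\ref{as:rand}, \ref{as:data}, and \ref{as:cop}, the identified set of $\E[WY]$ is $[-\Psi(-Y),\Psi(Y)]$, where
\begin{equation}\label{eq:dual}
\Psi(Y):=\inf_{q}\Big\{\E[Wq_0(S_0)]+\sum_{t=1}^T\E\,\Gamma_t\big(q_t(S_t)-q_{t-1}(S_{t-1})\big)\Big\}.
\end{equation}
The infimum is over integrable $q_0,\dots,q_{T-1}$, with $q_T=y$. The identified set of $\tau$ follows from \eqref{eq:tau}.
\end{theorem}

Each term in \eqref{eq:dual} uses a single data set, and every choice of $q$ gives a valid bound. For $T=1$ the upper endpoint is the ATE on WSIs of \citet{fan2026}. The choice $q_t=\mu_t$ gives a first estimate of how violations accumulate.

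\begin{proposition}\label{prop:root}
Let $\kappa_t^2:=\sup_a\Var k_t(U,a)$. Under the same assumptions, if $\E Y^2<\infty$, then
\[
|\tau-\tau_\Pi|\le\frac{(\Var Y)^{1/2}}{p(1-p)}\Big(\sum_{t=1}^T\kappa_t^2\Big)^{1/2}.
\]
\end{proposition}

Violations with $\max_t\kappa_t=o(T^{-1/2})$ are therefore harmless for every process. Section~\ref{sec:limit} shows that this order cannot be improved.

\subsection{Worst-Case Bounds and Inference}

For $\ell\in\R$ define the minimum cut
\begin{equation}\label{eq:cut}
M(\ell):=\inf\Big\{\Pp(W=1,S_0\in A_0)+\sum_{t=1}^T\Pp(S_{t-1}\notin A_{t-1},\,S_t\in A_t)\Big\},
\end{equation}
where $A_T=\{y>\ell\}$ and the infimum is over measurable $A_0,\dots,A_{T-1}$. Let $c_t$ be the largest number such that
\[
\Pp\{\one_A(S_{t-1})\ne\one_{A'}(S_t)\}\ge c_t\min\{\Pp(S_{t-1}\in A),\Pp(S_{t-1}\notin A)\}\quad\text{for all }A,A'.
\]
It measures how much the $t$-th link reshuffles the population.

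\begin{corollary}[Worst Case]\label{cor:cut}
Let $C_t=C_+$ for all $t$.

(i) $M(\ell)$ is the sharp upper bound on $\Pp(W=1,Y>\ell)$, and one joint law attains it for all $\ell$ at once.

(ii) $M(\ell)\ge\min\{p,\Pp(Y>\ell)\}-3/\sum_tc_t$.
\end{corollary}

The worst-case bounds thus stay informative only if the population contains groups that few units enter or leave. Inference can follow the sample-splitting use of duality in \citet{ji2023}.

\begin{proposition}\label{prop:ci}
Let $C_t=C_+$ and $0\le Y\le1$. Suppose we have independent random samples, each of size at least $n$, from the law of $(W,S_0)$ and from each $Q_t$. Let $q_0,\dots,q_{T-1}$ take values in $[0,1]$ and be chosen independently of these samples. Let $\widehat\Psi$ be the sample analog of $\E[Wq_0]+\sum_t\E(q_t-q_{t-1})_+$. Then for every $T$ and $\beta\in(0,1)$,
\[
\Pp\Big\{\Psi(Y)\le\widehat\Psi+\sqrt{2\log(1/\beta)/n}\Big\}\ge1-\beta .
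\]
\end{proposition}

\subsection{Gaussian Panels}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

\begin{theorem}\label{thm:gauss}
Suppose that each $Q_t$ is a centered Gaussian law and that $y$ is linear. Suppose that $W=\one(V_0>c)$, where $V_0$ is standard normal and jointly Gaussian with $S_0$. Let $C_t$ be the Gaussian copula with correlation $\vartheta_t\in[0,1]$. For $D$ linear in $(S_{t-1},S_t)$, put
\[
\|D\|_t^2:=\Var\big(\E[D\mid S_{t-1}]\big)+\vartheta_t^2\Var(D\mid S_{t-1}).
\]
Then, with the infimum over linear $q_t$ and $q_T=y$,
\begin{equation}\label{eq:gauss}
\Psi(Y)=\phi(c)\inf_q\Big\{\Cov(V_0,q_0(S_0))+\sum_{t=1}^T\|q_t(S_t)-q_{t-1}(S_{t-1})\|_t\Big\}.
\end{equation}
\end{theorem}

The violations themselves need not be Gaussian and may vary with the state. The theorem says that Gaussian ones are least favorable.

\begin{corollary}[Autoregression]\label{cor:ar}
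In Theorem~\ref{thm:gauss}, let each $S_t$ be standard normal, with $\Cov(S_{t-1},S_t)=\alpha\in(0,1)$ and $Y=S_T$. Let $\vartheta_t=\vartheta>0$ and $x_0:=\Cov(V_0,S_0)$. The identified set of $p(1-p)\tau/\phi(c)$ is the interval $[l_T,u_T]$ of values $x_T$ that can be reached subject to
\begin{equation}\label{eq:ar}
|x_t-\alpha x_{t-1}|\le\vartheta\sqrt{(1-\alpha^2)(1-x_{t-1}^2)} .
\end{equation}

(i) If $\vartheta=1$ and $T\ge2$, then $u_T=\cos\{(\arccos x_0-T\arccos\alpha)_+\}$. Replacing $x_0$ by $-x_0$ gives $-l_T$.

(ii) If $\vartheta^2\le\alpha/(1+\alpha)$, then $u_T$ and $-l_T$ converge to the number $\bar x$ defined by
\[
\frac{\bar x}{\sqrt{1-\bar x^2}}=\vartheta\sqrt{\frac{1+\alpha}{1-\alpha}} .
\]
Otherwise both equal $\sqrt{\alpha^2+\vartheta^2(1-\alpha^2)}$ for all large $T$.
\end{corollary}

The addition of angles in (i) is familiar from the completion of correlation matrices \citep{barrett1993}. The square-root factor in (ii) also governs the privacy loss of noisy contractions \citep{bok2024}.

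\begin{remark}[Comparison with One Link]
For $T=1$, the ATE increases with the copula in the concordance order \citep[Proposition~3.2 and Corollary~4.1]{fan2026}. This fails at $T=2$. Take $x_0=\alpha$. Using $C_+$ at both links gives $x_1=1$ and $x_2=\alpha$. Using $\Pi$ and then $C_+$ gives $x_2=\alpha^3+(1-\alpha^2)\sqrt{1+\alpha^2}>\alpha$. Inserting the extreme copula at every link therefore need not produce a valid bound.
\end{remark}

\subsection{A Numerical Illustration}

Take $p=1/2$, $\alpha=0.95$, and $x_0=0$, so that $\tau_\Pi=0$. Let $\vartheta=0.05$. Its Kendall's tau is $0.032$, the breakpoint in the application of \citet{fan2026}. One link allows $|\tau|\le0.025$ standard deviations. A single violation of this size across the whole horizon allows at most $0.080$. The same violation at every link allows $0.476$ in the long run. With $\vartheta=1$, the bounds after one, two, and four links are $0.498$, $0.947$, and $1.524$. From five links on they equal $1.596$, the bound that uses no surrogates.

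\section{Long Chains}\label{sec:limit}

\subsection{The Limit of the Identified Set}

We now let the number of links grow while the state moves little within each of them.

\begin{assumption}[Diffusion Panels]\label{as:diff}
Each $Q_t$ is the law of $(Z_0,Z_\Delta)$, where $Z$ is a stationary solution in $\R^d$ of $dZ_u=b(Z_u)\,du+dB_u$. Here $B$ is a standard Brownian motion, and $b$ is smooth and globally Lipschitz. All links have the same copula $C$. Only $\Delta$ and $C$ vary with $T$.
\end{assumption}

This restricts the observed two-wave laws only. The stationary density $f$ is smooth and positive. Write $\LL\psi:=\frac12\sum_i\partial_i^2\psi+b\cdot\nabla\psi$, and let $\LL^*$ be its formal adjoint. A scalar state with volatility $\sigma$ is brought to unit volatility by the map $z\mapsto\int^z dz'/\sigma(z')$, which leaves Assumption~\ref{as:cop} unchanged.

\begin{definition}[Flux of a Copula]
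For $(U,V)\sim C$ and $a\in[0,1]$, let
\begin{equation}\label{eq:flux}
g_C(a):=\E\big[\Phi^{-1}(U)\one(V>1-a)\big]=\int_\R\big\{\bar C(\Phi(z),a)-\Phi(z)a\big\}\,dz .
\end{equation}
\end{definition}

Thus $g_C(a)/a$ is the WSI of a standard normal shock. The flux is continuous, concave, and nonnegative, and it vanishes at $0$ and $1$.

Given such a function $g$ and a number $\nu\ge0$, call a measurable pair $(\rho,J):[0,1]\times\R^d\to[0,1]\times\R^d$ \emph{admissible} if
\begin{equation}\label{eq:pde}
\partial_t(f\rho)+\dv(fJ)=\nu\LL^*(f\rho),\qquad |J|\le g(\rho),\qquad\rho(0,\cdot)=\rho_0 .
\end{equation}
The equation means that, for all $t\in[0,1]$ and $\psi\in C_c^\infty(\R^d)$,
\begin{equation}\label{eq:weak}
\int\psi\rho(t,\cdot)f=\int\psi\rho_0f+\int_0^t\!\!\int(\nu\rho\,\LL\psi+J\cdot\nabla\psi)f .
\end{equation}
Here $f\rho$ is the density of treated units, and $t$ is the elapsed fraction of the horizon. Under surrogacy $J=0$, and treated units diffuse like all others. The current $fJ$ is the extra movement that violations permit.

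\begin{theorem}[Limit of the Sharp Bounds]\label{thm:limit}
Suppose Assumptions~\ref{as:rand}, \ref{as:data}, \ref{as:cop}, and \ref{as:diff} hold. Let $T\to\infty$ with
\[
T\Delta\to\nu\in[0,\infty)\qquad\text{and}\qquad T\sqrt\Delta\,g_C\to g\ \text{ uniformly on }[0,1].
\]
Then, for every $y\in L^1(f)$,
\[
\Psi(Y)\to\sup\Big\{\int y\,\rho(1,\cdot)f:\ (\rho,J)\text{ admissible}\Big\}.
\]
\end{theorem}

Applying the theorem to $-y$ gives the lower bound. The copulas need not be smooth, and two sequences of copulas with the same limiting flux give the same limiting bounds.

\begin{corollary}[The Tolerance for Violations]\label{cor:thr}
Suppose the four assumptions hold, $T\to\infty$, and $T\Delta\to\nu<\infty$. Put $\theta:=\max_ag_C(a)$.

(i) If $T\sqrt\Delta\,\theta\to0$, the identified set of $\tau$ shrinks to the point $\lim\tau_\Pi$.

(ii) If $T\sqrt\Delta\,\theta\to\infty$, it converges to the Fr\'echet interval based on the marginal laws of $W$ and $Y$ alone.
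\end{corollary}

For a fixed horizon $\nu>0$, the threshold is $\theta\asymp T^{-1/2}$. For a fixed copula other than $\Pi$, it is $T\Delta\asymp\sqrt\Delta$. In the latter case, panels of span $\Delta$ remain useful up to a horizon of order $\sqrt\Delta$. That is far longer than any one panel, but far shorter than the time the state needs to change appreciably.

\subsection{Solution for a Scalar State}

The first regime covers any fixed copula with $T\sqrt\Delta\to h\in(0,\infty)$, so that $\nu=0$ and $g=hg_C$.

\begin{theorem}[Least Action]\label{thm:action}
In Theorem~\ref{thm:limit}, let $d=1$ and $\nu=0$, and put $g^*(v):=\max_{a\in[0,1]}\{g(a)-av\}$. The sharp upper bound on $\Pp(W=1,S_T>x)$ converges to
\begin{equation}\label{eq:action}
\inf_{\gamma(1)=x}\Big\{\Pp\big(W=1,S_0>\gamma(0)\big)+\int_0^1f(\gamma(t))\,g^*(\gamma'(t))\,dt\Big\},
\end{equation}
where $\gamma$ ranges over Lipschitz paths. One admissible pair attains this value for all $x$.
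\end{theorem}

Integrating over $x$ gives the limiting bound for every nondecreasing outcome. In the worst case, $g^*(v)=\E(hN-v)_+$ with $N$ standard normal. The Euler--Lagrange equation of \eqref{eq:action} is then Newton's equation $\gamma''=h^2(\log f)'(\gamma)$. For normal $f$ its solutions oscillate with frequency $h$, which matches the angles in Corollary~\ref{cor:ar}.

The second regime keeps violations at the critical size and lets the horizon grow.

\begin{theorem}[The Long Run]\label{thm:long}
Suppose the four assumptions hold with $d=1$. Suppose that $\rho_0$ is bounded away from $0$ and $1$, and that the distribution function $F$ of $f$ satisfies $\min(F,1-F)\le Kf$ for some $K$. Let $g_C/\sqrt\Delta\to g$ uniformly, where $g>0$ on $(0,1)$ and $\int da/g(a)$ diverges at both endpoints. Define $G$ and $c_0$ by
\[
G'=g(G),\qquad G(0)=\tfrac12,\qquad\int G(2x+c_0)f(x)\,dx=p .
\]
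Then, for every nondecreasing $y\in L^1(f)$,
\[
\lim_{\nu\to\infty}\ \lim_{T\to\infty,\ T\Delta\to\nu}\Psi(Y)=\int y(x)\,G(2x+c_0)f(x)\,dx .
\]
\end{theorem}

The least favorable long-run score is $G(2x+c_0)$. Its link function comes from the copula, and its index is the state in units of its own volatility. The drift affects only the intercept, and the short-run effect is forgotten.

\begin{example}[Families of Copulas]
The Gaussian copula has flux $\vartheta\phi(\Phi^{-1}(a))$, so $G$ is a probit link. Near independence, the Frank and Plackett copulas differ from $uv$ to first order by a multiple of $uv(1-u)(1-v)$. Their limiting flux is a multiple of $a(1-a)$, so $G$ is logistic, and the treated law is an exponential tilt of the control law. For the Clayton copula the first-order term is a multiple of $uv\log u\log v$. Its limiting flux is a multiple of $-(1-a)\log(1-a)$, which gives the complementary log-log link.
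\end{example}

\section{Concluding Remarks}\label{sec:end}

We have obtained sharp bounds on long-term effects from a chain of panels and determined how violations of surrogacy accumulate along it. The sensitivity parameter now refers to one period, so the early waves of an experiment can inform it. That later violations are no larger than early ones remains an assumption.

Several problems are left open. Comparability is maintained at every link. Proposition~\ref{prop:ci} covers the worst-case bound, so it is valid but conservative for other copulas, for which debiased inference has yet to be developed. The limit theorem assumes a stationary diffusion with constant volatility, and we have solved the limit explicitly only for a scalar state. Jump processes are a natural next case, since they may tolerate larger violations.

\appendix

\section{Proofs for Section~\ref{sec:id}}

Let $\mathcal R_t$ be the set of measurable $r=r(S_{t-1},S_t)\in[0,1]$ such that, under $Q_t$,
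\[
\E[r\one_A\mid S_{t-1}]\le\bar C_t\big(\Pp(A\mid S_{t-1}),\E[r\mid S_{t-1}]\big)\quad\text{for all events }A .
\]
Call $(r_1,\dots,r_T)\in\prod_t\mathcal R_t$ \emph{consistent} if $\E[r_1\mid S_0]=\rho_0$ and $\E[r_{t+1}\mid S_t]=\E[r_t\mid S_t]$ for $1\le t<T$.

\begin{lemma}\label{lem:one}
(i) $\mathcal R_t$ contains the constants in $[0,1]$ and is closed under mixtures whose weights depend on $S_{t-1}$. It is weak-$*$ compact in $L^\infty(Q_t)$.

(ii) Let $\tilde U$ be uniform given $S_{t-1}$, possibly on a larger probability space, and let $a=a(S_{t-1})\in[0,1]$. Then $\E[k_t(\tilde U,a)\mid S_{t-1},S_t]\in\mathcal R_t$.

(iii) For $r\in\mathcal R_t$, $\E[rD\mid S_{t-1}]\le\Lambda_t(D,\E[r\mid S_{t-1}])$. Moreover, $\max_{r\in\mathcal R_t}\E[rD]=\E\Gamma_t(D)$.
\end{lemma}

\begin{proof}
(i) Concavity of $\bar C_t(u,\cdot)$ gives $\bar C_t(u,a)\ge ua$ and closure under mixtures. The set is also closed under almost sure limits. It is thus bounded, closed, and convex in $L^2$, hence weakly compact. On $[0,1]$-valued functions this topology agrees with the weak-$*$ topology.

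(ii) The conditional mean of $k_t(\tilde U,a)$ is $a$. Let $u=\Pp(A\mid S_{t-1})$. Since $k_t(\cdot,a)$ is nondecreasing, $\E[k_t(\tilde U,a)\one_A\mid S_{t-1}]\le\int_{1-u}^1k_t(u',a)\,du'=\bar C_t(u,a)$.

(iii) With $a=\E[r\mid S_{t-1}]$,
\[
\E[rD\mid S_{t-1}]=\int_\R\big\{\E[r\one(D>\ell)\mid S_{t-1}]-a\one(\ell<0)\big\}\,d\ell .
\]
Bounding the first term by $\bar C_t(\Pp(D>\ell\mid S_{t-1}),a)$ turns the integral into $\Lambda_t(D,a)$. For attainment, take a measurable maximizer $a(S_{t-1})$ of the continuous function $\Lambda_t(D,\cdot)$. Apply (ii) to the conditional rank $\tilde U$ of $D$, with ties broken at random, so that $D=F_D^{-1}(\tilde U\mid S_{t-1})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dual}}

Any law satisfying the assumptions gives a consistent sequence $r_t=\Pp(W=1\mid S_{t-1},S_t)$. Conversely, a consistent sequence defines laws of the triples $(W,S_{t-1},S_t)$ that agree on their overlaps $(W,S_t)$. Join them into a Markov chain for $(W,S_t)$. Draw the potential path under $w$ from its law given $W=w$, independently of treatment. This satisfies all three assumptions.

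The identified set is therefore the set of values $\E[r_TY]$ over consistent sequences. These sequences form a convex compact set. It is nonempty, because $r_t$ may be taken to depend on $S_{t-1}$ alone. So the identified set is a compact interval.

Let
\[
H(r,q):=\E[\rho_0q_0]+\sum_{t=1}^T\E\big[r_t\{q_t(S_t)-q_{t-1}(S_{t-1})\}\big].
\]
The infimum of $H$ over $q$ is $\E[r_TY]$ if $r$ is consistent, and $-\infty$ otherwise. By \citet{sion1958}, supremum and infimum can be exchanged for a function that is affine and continuous in each argument on a product of convex sets, one of which is compact. Lemma~\ref{lem:one}(iii) then shows that the upper endpoint is \eqref{eq:dual}. Replacing $Y$ by $-Y$ gives the lower one. \qed

\subsection{Proofs of Proposition~\ref{prop:root}, Corollary~\ref{cor:cut}, and Proposition~\ref{prop:ci}}

\begin{proof}[Proof of Proposition~\ref{prop:root}]
The variable $D_t=\mu_t(S_t)-\mu_{t-1}(S_{t-1})$ has conditional mean zero. By the Cauchy--Schwarz inequality, $\E\Gamma_t(\pm D_t)\le\kappa_t(\E D_t^2)^{1/2}$. Also $\sum_t\E D_t^2=\Var Y-\Var\mu_0(S_0)$. Insert these in \eqref{eq:bias}, using Lemma~\ref{lem:one}(iii), and apply Cauchy--Schwarz to the sum.
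\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cut}]
(i) A treated unit that ends in $A_T$ either starts in $A_0$ or enters some $A_t$ from outside $A_{t-1}$. Hence $\Pp(W=1,Y>\ell)\le M(\ell)$. Let $M_q(\ell)\ge M(\ell)$ be the value of the cut $A_t=\{q_t>\ell\}$. The objective in \eqref{eq:dual} equals $\int\{M_q(\ell)-p\one(\ell<0)\}\,d\ell$, while
\[
\E[WY]=\int\{\Pp(W=1,Y>\ell)-p\one(\ell<0)\}\,d\ell .
\]
By Theorem~\ref{thm:dual}, a law maximizing $\E[WY]$ therefore has $\Pp(W=1,Y>\ell)=M(\ell)$ for almost all $\ell$. Both sides change by at most $\Pp(\ell<Y\le\ell')$ between $\ell$ and $\ell'$. They are thus right-continuous and agree everywhere.

(ii) Fix a cut, and put $\delta=3/\sum_tc_t$ and $a_t=\Pp(S_t\in A_t)$. Let $i_t$ and $o_t$ be the probabilities of entering and of leaving at link $t$, so that $i_t-o_t=a_t-a_{t-1}$. If some $a_t\le\delta$, the cut is at least $a_T-\delta$. If some $a_t\ge1-\delta$, it is at least $(p-1+a_0)+(a_t-a_0)\ge p-\delta$. Otherwise $\sum_t(i_t+o_t)\ge3$, and since $\sum_t(i_t-o_t)\ge-1$, the cut is at least $1$.
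\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ci}]
Put $z=\sqrt{2\log(1/\beta)/n}$. Since $\Psi(Y)\le1$, we may assume $z\le1$. Given $q$, $n\widehat\Psi$ is a sum of independent variables in $[0,1]$, and $\E\widehat\Psi=\Psi(Y)+e$ with $e\ge0$. The multiplicative Chernoff bound gives
\[
\Pp\{\widehat\Psi<\Psi(Y)-z\}\le\exp\Big\{-\frac{n(e+z)^2}{2(1+e)}\Big\}\le\exp(-nz^2/2)=\beta.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:gauss} and Corollary~\ref{cor:ar}}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\textbf{Part 1: Upper bound.} Let $q$ be linear and $D_t=q_t-q_{t-1}$. For a constant $\lambda_t$ and standard normal $N$, the definition of $\Gamma_t$ gives $\E\Gamma_t(D_t-\lambda_t)=\E(\|D_t\|_tN-\lambda_t)_+$. Use $q_t+\sum_{s>t}\lambda_s$ in \eqref{eq:dual}, with $\lambda_t=c\|D_t\|_t$. Since $\E(N-c)_++cp=\phi(c)$ and $\E[Wq_0]=\phi(c)\Cov(V_0,q_0)$, we obtain ``$\le$'' in \eqref{eq:gauss}.

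\textbf{Part 2: Attainment.} Let $\mathcal E_t$ be the compact convex set of variables $X=X'+\vartheta_tX''$, where $X'$ is linear in $S_{t-1}$, $X''$ is linear in $S_t-\E[S_t\mid S_{t-1}]$, and $\Var X'+\Var X''\le1$. Then $\|D\|_t=\max_{X\in\mathcal E_t}\Cov(X,D)$. By the minimax theorem, the infimum in \eqref{eq:gauss} is the maximum of $\Cov(X_T,Y)$ over $X_t\in\mathcal E_t$ with
\begin{equation}\label{eq:X}
\E[X_1\mid S_0]=\E[V_0\mid S_0],\qquad\E[X_{t+1}\mid S_t]=\E[X_t\mid S_t].
\end{equation}

Add independent Gaussian noise to $X_t$ to obtain a standard normal $V_t$, and put $r_t=\Pp(V_t>c\mid S_{t-1},S_t)$. If $X_t''=0$, then $r_t$ depends on $S_{t-1}$ alone. Otherwise, given $S_{t-1}$, the correlation of $V_t$ and $X_t''$ is $\vartheta_t\{\Var X_t''/(1-\Var X_t')\}^{1/2}\le\vartheta_t$. Gaussian copulas increase with the correlation, so Lemma~\ref{lem:one}(ii) gives $r_t\in\mathcal R_t$. By \eqref{eq:X}, $(V_t,S_t)$ and $(V_{t+1},S_t)$ have the same law, so $r$ is consistent. Finally, $\E[r_TY]=\phi(c)\Cov(X_T,Y)$.
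\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ar}]
With $x_t=\Cov(X_t,S_t)$, the constraints in Part 2 reduce to \eqref{eq:ar}. The interval $[l_t,u_t]$ always contains $\alpha^tx_0$.

(i) Put $\omega=\arccos\alpha$. One step changes the angle $\arccos x_t$ by at most $\omega$, and it can take an angle $\zeta$ to $|\zeta-\omega|$. This settles the case $\arccos x_0\ge T\omega$. Otherwise $T-1$ such steps reach an angle of at most $\omega$. Then $l_{T-1}\le\alpha^{T-1}x_0\le\alpha\le u_{T-1}$, and from $x_{T-1}=\alpha$ one reaches $x_T=1$.

(ii) For all large $t$ the interval contains $0$. The concave function $x\mapsto\alpha x+\vartheta\sqrt{(1-\alpha^2)(1-x^2)}$ has fixed point $\bar x$. Its maximum is $m=\sqrt{\alpha^2+\vartheta^2(1-\alpha^2)}$, attained at $\alpha/m$. So for large $t$, $u_{t+1}$ is the value of this function at $\min(u_t,\alpha/m)$. The resulting map of $[0,1]$ is concave, nondecreasing, and positive at $0$, so its iterates converge to its unique fixed point.

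If $m\le\alpha/m$, which means $\vartheta^2\le\alpha/(1+\alpha)$, that point is $\bar x$. Otherwise it is $m$, and it is reached one step after $u_t$ exceeds $\alpha/m$. The lower endpoint follows by symmetry.
\end{proof}

\section{Proofs for Section~\ref{sec:limit}}

Put $\varepsilon=\sqrt\Delta$. We represent each link as $(Z_0,Z_\Delta)$, write $N=B_\Delta/\varepsilon$, and drop the index of the link from $\mathcal R$, $k$, and $\Lambda$. Since $\Psi$ and its proposed limits are $1$-Lipschitz in $y\in L^1(f)$, we may assume that $y$ is bounded, and by scaling that $|y|\le1$.

Let $\chi_R(x)=\chi_1(x/R)$, where $\chi_1\in C_c^\infty$ has values in $[0,1]$ and equals $1$ near $0$. Since $b$ grows at most linearly, $\nabla\chi_R$ and $\LL\chi_R$ tend to zero boundedly as $R\to\infty$. Hence \eqref{eq:weak} extends to smooth $\psi$ with compactly supported gradient. In particular, $\int\rho(t,\cdot)f=p$.

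The function $u\mapsto\bar C(u,a)-ua$ is concave and vanishes at $0$ and $1$. It therefore dominates its maximum times $\min(u,1-u)$. Since $\int\min(\Phi,1-\Phi)=\sqrt{2/\pi}$, formula \eqref{eq:flux} gives
\begin{equation}\label{eq:small}
2\max_u\{\bar C(u,a)-ua\}\le3g_C(a).
\end{equation}

\subsection{Technical Lemmas}

The first lemma shows that errors in the consistency conditions add up without being amplified.

\begin{lemma}[Repair]\label{lem:repair}
Let $r_t\in\mathcal R_t$ be arbitrary. There is a consistent sequence $\tilde r$ with
\[
\E|\tilde r_T-r_T|\le\E\big|\E[r_1\mid S_0]-\rho_0\big|+\sum_{t=1}^{T-1}\E\big|\E[r_{t+1}\mid S_t]-\E[r_t\mid S_t]\big| .
\]
\end{lemma}

\begin{proof}
Proceed recursively. Let $a=\E[r_t\mid S_{t-1}]$, and let $\tilde a=\E[\tilde r_{t-1}\mid S_{t-1}]$, or $\tilde a=\rho_0$ if $t=1$. Mix $r_t$ with the constant $1$ where $\tilde a>a$, and with the constant $0$ where $\tilde a<a$, so that the mixture $\tilde r_t$ has conditional mean $\tilde a$. By Lemma~\ref{lem:one}(i), $\tilde r_t\in\mathcal R_t$. Given $S_{t-1}$, the difference $\tilde r_t-r_t$ has one sign. So $\E|\tilde r_t-r_t|=\E|\tilde a-a|$, which for $t>1$ is at most $\E|\tilde r_{t-1}-r_{t-1}|+\E|\E[r_{t-1}\mid S_{t-1}]-a|$.
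\end{proof}

The second lemma realizes smooth approximate solutions of \eqref{eq:pde} by joint laws. Let $\mathcal G=\{(a,j):0\le a\le1,\ |j|\le g(a)\}$, a convex set. For a pair $(\rho,J)$, put $m=f(\rho-\frac12)$ and
\[
\mathrm{Res}(\rho,J):=\int_0^1\big\|\partial_tm+\dv(fJ)-\nu\LL^*m\big\|_{L^1(\R^d)}\,dt .
\]
Since $\LL^*f=0$, this is zero for admissible pairs.

\begin{lemma}[Realization]\label{lem:real}
Suppose $T\varepsilon^2\to\nu$ and $\liminf T\varepsilon g_C(a)\ge g(a)$ for each $a$. Let $(\rho,J)$ be smooth, take values in the interior of $\mathcal G$, and equal $(\frac12,0)$ outside a compact set. Then
\[
\liminf\Psi(Y)\ge\int y\rho(1,\cdot)f-\mathrm{Res}(\rho,J)-\int|\rho(0,\cdot)-\rho_0|f .
\]
\end{lemma}

\begin{proof}
\textbf{Part 1: Construction.} The range of $(\rho,J)$ is compact. Cover it by finitely many open simplices with vertices $(a_i,j_i)$ in the interior of $\mathcal G$, and join their barycentric coordinates by a smooth partition of unity. This gives smooth probability weights $w_i(t,x)$ with $(\rho,J)=\sum_iw_i(a_i,j_i)$.

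Write $j_i=|j_i|e_i$ with $|e_i|=1$. For large $T$, $\lambda_i:=|j_i|/\{T\varepsilon g_C(a_i)\}\le1$. Put $\zeta_i=\lambda_i\{k(\Phi(e_i\cdot N),a_i)-a_i\}$. The left side of \eqref{eq:small} equals $\E|k(U,a)-a|$, so
\begin{equation}\label{eq:zeta}
\E\zeta_i=0,\qquad T\varepsilon\,\E[\zeta_iN]=j_i,\qquad\E\zeta_i^2\le3|j_i|/(T\varepsilon).
\end{equation}
Take $R$ so large that $\chi_R=1$ wherever $J\ne0$. For link $n+1$, set $t=n/T$ and
\[
r_{n+1}=\E\Big[\rho(t,Z_0)+\chi_R(Z_0)\sum_iw_i(t,Z_0)\zeta_i\ \Big|\ Z_0,Z_\Delta\Big].
\]
By Lemma~\ref{lem:one}(i) and (ii), $r_{n+1}\in\mathcal R$. Its mean given $Z_0$ is $\rho(t,Z_0)$.

\textbf{Part 2: The mean given $Z_\Delta$.} Let $\Xi$ be the random map $Z_0\mapsto Z_\Delta$ determined by the Brownian path, and let $\Xi_\#v$ be the density of the image of $v(x)\,dx$. Put $v_i=f\chi_Rw_i(t,\cdot)\in C_c^\infty$. Then
\begin{equation}\label{eq:next}
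f\,\E[r_{n+1}\mid Z_\Delta=\cdot\,]=\tfrac12f+e^{\Delta\LL^*}m+\sum_i\E[\zeta_i\,\Xi_\#v_i],
\end{equation}
where $m=m(t,\cdot)$ and $e^{\Delta\LL^*}$ is the forward semigroup. The semigroup contracts $L^1$, so $e^{\Delta\LL^*}m=m+\Delta\LL^*m+O(\varepsilon^4)$ in $L^1$.

Let $\Xi^0(x)=\Xi(x)-\varepsilon N$ and $B^*=\sup_{u\le\Delta}|B_u|$. Gronwall's inequality gives, for a constant $K$,
\[
|\Xi^0(x)-x|\le K\varepsilon^2(1+|x|+B^*),\qquad\|\nabla\Xi^0-I\|\le K\varepsilon^2 .
\]
So $\Xi^0$ is a diffeomorphism for small $\varepsilon$, and
\[
\|\Xi^0_\#v_i-v_i\|_{L^1}=\int|v_i-(v_i\circ\Xi^0)\det\nabla\Xi^0|\le K'\varepsilon^2(1+B^*).
\]
Expanding the remaining translation by $\varepsilon N$ gives
\[
\|\Xi_\#v_i-v_i+\varepsilon N\cdot\nabla v_i\|_{L^1}\le K''\varepsilon^2(1+B^*+|N|^2).
\]
Now use \eqref{eq:zeta}, Cauchy--Schwarz, and $\sum_iv_ij_i=fJ$. Uniformly in $t$, the right side of \eqref{eq:next} is
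\[
f\rho(t,\cdot)+\Delta\LL^*m-T^{-1}\dv(fJ)+O\big(\varepsilon^4+\varepsilon^2(T\varepsilon)^{-1/2}\big)\quad\text{in }L^1 .
\]
The remainder is $o(1/T)$, because $T\varepsilon^2$ is bounded and $\varepsilon\to0$.

Also $f\rho(t+1/T,\cdot)=f\rho(t,\cdot)+T^{-1}\partial_tm+O(T^{-2})$. The $L^1$ distances between this function and \eqref{eq:next}, summed over the $T$ links, therefore converge to $\mathrm{Res}(\rho,J)$. Lemma~\ref{lem:repair} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

\textbf{Part 1: Upper bound.} Take consistent sequences attaining $\Psi(Y)$, with scores $\rho_n=\E[r_n\mid S_n]$. Put $\xi_n=r_n-\rho_{n-1}(Z_0)$ and $\theta=\max g_C$.

Let $e$ be a unit vector. Given $Z_0$, the variable $D=\E[e\cdot N\mid Z_0,Z_\Delta]$ is below a standard normal in convex order. As $k(\cdot,a)$ is nondecreasing, $\Lambda(D,a)\le g_C(a)$. Lemma~\ref{lem:one}(iii) thus gives the first inequality in
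\begin{equation}\label{eq:xi}
|\E[\xi_nN\mid Z_0]|\le g_C(\rho_{n-1}(Z_0)),\qquad\E\xi_n^2\le2\E(\xi_n)_+\le3\theta .
\end{equation}
The second follows from the definition of $\mathcal R$ with $A=\{\xi_n>0\}$, and from \eqref{eq:small}.

Let $\psi\in C_c^\infty$. By It\^o's formula, $\psi(Z_\Delta)-\psi(Z_0)$ has conditional mean $\Delta\LL\psi(Z_0)+O(\varepsilon^4)$, and it differs from $\varepsilon\nabla\psi(Z_0)\cdot N$ by $O(\varepsilon^2)$ in $L^2$. Multiply it by $r_n=\rho_{n-1}(Z_0)+\xi_n$ and take expectations. With $J_n=T\varepsilon\,\E[\xi_nN\mid Z_0=\cdot\,]$, we get
\begin{equation}\label{eq:step}
\int\psi(\rho_n-\rho_{n-1})f=\frac1T\int\big(T\Delta\,\rho_{n-1}\LL\psi+J_n\cdot\nabla\psi\big)f+O(\varepsilon^4+\varepsilon^2\sqrt\theta).
\end{equation}
The errors sum to $o(1)$, since $2T\varepsilon^2\sqrt\theta\le\sqrt\varepsilon\,(T\varepsilon^2+T\varepsilon\theta)$.

Interpolate $(\rho_{n-1},J_n)$ as a step function of $t\in[0,1]$. It is bounded by \eqref{eq:xi}, so every subsequence has a further weak-$*$ convergent subsequence, with limit $(\rho,J)$. For each $\delta>0$, the values eventually lie in the closed convex set $\{0\le a\le1,\ |j|\le g(a)+\delta\}$. Hence $|J|\le g(\rho)$ almost everywhere. Summing \eqref{eq:step} shows that $\rho_{\lflo or tT\rfloor}$ converges weak-$*$ for every $t$, to a version of $\rho(t,\cdot)$ satisfying \eqref{eq:weak}. Along the subsequence, $\Psi(Y)=\int y\rho_Tf\to\int y\rho(1,\cdot)f$. This proves the upper bound.

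\textbf{Part 2: Lower bound when $g\equiv0$.} Then $J=0$. Testing \eqref{eq:weak} against cutoffs of solutions of the backward equation gives $f\rho(1,\cdot)=e^{\nu\LL^*}(f\rho_0)$. Surrogacy at every link is feasible and gives $f\rho_T=e^{T\Delta\LL^*}(f\rho_0)$, which converges to this.

\textbf{Part 3: Lower bound when $g\not\equiv0$.} Now $g(\frac12)>0$ by concavity. Let $(\rho,J)$ be admissible. We approximate it by pairs to which Lemma~\ref{lem:real} applies.

First we localize. For $\delta\in(0,1)$, put $\chi=(1-\delta)\chi_R$ and
\[
\hat\rho=\tfrac12+\chi(\rho-\tfrac12),\qquad\hat J=\chi J+\nu(\rho-\tfrac12)\nabla\chi .
\]
For large $R$, this pair takes values in
\[
\mathcal G'=(1-\delta)\mathcal G+\delta\{(\tfrac12,j):|j|\le g(\tfrac12)/2\},
\]
a compact convex subset of the interior of $\mathcal G$. The identity $\LL^*(\chi m)=\chi\LL^*m+\dv(m\nabla\chi)-m\LL\chi$ shows that $\hat m=\chi m$ satisfies
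\begin{equation}\label{eq:loc}
\partial_t\hat m+\dv(f\hat J)-\nu\LL^*\hat m=fJ\cdot\nabla\chi+\nu m\LL\chi .
\end{equation}
The right side tends to zero in $L^1$ as $R\to\infty$.

Next we smooth in space. Let a superscript $\eta$ denote convolution with a smooth probability kernel of radius $\eta$. Consider the pair $(\frac12+\hat m^\eta/f,\ (f\hat J)^\eta/f)$. Its difference from $(\frac12,0)$ is $f^\eta/f$ times a weighted average of the values of $(\hat\rho-\frac12,\hat J)$. Since $f^\eta/f\to1$ uniformly on compact sets, for small $\eta$ the pair stays in a compact subset of the interior of $\mathcal G$.

Its residual is the convolution of the right side of \eqref{eq:loc}, plus $\nu\dv\{b\,\hat m^\eta-(b\hat m)^\eta\}$. For Lipschitz $b$ and bounded, compactly supported $\hat m$, this last term tends to zero in $L^1$ as $\eta\to0$. This is the commutator lemma \citep[Lemma~II.1]{diperna1989}.

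Finally we smooth in time. All spatial derivatives of the new pair are bounded, and its first component is Lipschitz in $t$. Extend the pair beyond $[0,1]$ by freezing the first component and setting the second to zero. Convolve in $t$ with a smooth kernel of small width. The values stay in the interior of $\mathcal G$. As the width shrinks, the increase in $\mathrm{Res}$ and the change in the end values become negligible.

Choose $\delta$, $R$, $\eta$, and this width in that order. We obtain pairs as in Lemma~\ref{lem:real} with arbitrarily small $\mathrm{Res}$, whose end values are arbitrarily close in $L^1(f)$ to $\rho_0$ and $\rho(1,\cdot)$. Hence $\liminf\Psi(Y)\ge\int y\rho(1,\cdot)f$. \qed

\subsection{Proof of Corollary~\ref{cor:thr}}

Part (i) is the case $g\equiv0$ of Theorem~\ref{thm:limit}.

For (ii), the Fr\'echet upper bound on $\E[WY]$ is the supremum of $\int y\rho^*f$ over $0\le\rho^*\le1$ with $\int\rho^*f=p$. Approximate $\rho_0$ and $\rho^*$ in $L^1(f)$ by smooth functions with values in $(0,1)$ and mean $p$ that equal $\frac12$ outside a compact set. Let $\rho(t,\cdot)$ interpolate linearly between the two approximations.

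The function $\nu\LL^*m-\partial_tm$ is smooth, affine in $t$, and compactly supported, and it has integral zero. It is therefore $\dv(fJ)$ for some smooth, compactly supported $J$, so that $\mathrm{Res}(\rho,J)=0$. For $g(a)=K\min(a,1-a)$ with $K$ large, the pair lies in the interior of $\mathcal G$. By concavity, $T\varepsilon g_C(a)\ge T\varepsilon\theta\min(a,1-a)\ge g(a)$ for large $T$. Lemma~\ref{lem:real} gives $\liminf\Psi(Y)\ge\int y\rho^*f$ up to the approximation errors. Apply the same argument to $-Y$. \qed

\subsection{Proof of Theorem~\ref{thm:action}}

\textbf{Part 1: Upper bound.} For an admissible pair let $H(t,x)=\int_x^\infty\rho(t,\cdot)f$. By \eqref{eq:weak}, $H$ is locally Lipschitz, with $H_t=fJ$ and $H_x=-f\rho$. So $H_t+vH_x\le fg^*(v)$ almost everywhere, for every $v$. Mollify, integrate along a Lipschitz path, and pass to the limit using the continuity of $f$. This shows that $H(1,x)$ is at most \eqref{eq:action}.

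\textbf{Part 2: Attainment.} Let $H^*(t,x)$ be \eqref{eq:action} for paths on $[0,t]$, with $H^*(0,x)=\int_x^\infty\rho_0f$. Write $v_-=\max(-v,0)$, and note that $v_-\le g^*(v)\le v_-+\max g$. We record three facts.

(a) Appending a straight segment to a path gives
\[
H^*(t+s,x+sv)\le H^*(t,x)+g^*(v)\int_0^sf(x+uv)\,du .
\]

(b) $H^*$ is nondecreasing in $t$. Indeed, running a path in a fraction $\lambda$ of the time replaces $g^*(v)$ by $\lambda g^*(v/\lambda)=\max_a\{\lambda g(a)-av\}\le g^*(v)$. The comparison with $t=0$ follows from $g^*(v)\ge v_-$.

(c) For $x<x'$, $0\le H^*(t,x)-H^*(t,x')\le\int_x^{x'}f$. To see this, apply (a) to a segment between the two points, in each direction, use (b), and let $s\to0$.

So $H^*$ is locally Lipschitz. Put $\rho=-H^*_x/f$ and $J=H^*_t/f$. Then $0\le\rho\le1$ by (c), and $J\ge0$ by (b). By (a), $J\le\inf_v\{g^*(v)+v\rho\}=g(\rho)$ at points of differentiability. Integration by parts gives \eqref{eq:weak}, so the pair is admissible.

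Finally, $0\le H^*(1,x)\le H^*(0,x)+f(x)\max g$. Since $f$ is integrable, the monotone function $H^*(1,\cdot)$ tends to $0$ at $+\infty$. Thus $\int_x^\infty\rho(1,\cdot)f=H^*(1,x)$ for every $x$. \qed

\subsection{Proof of Theorem~\ref{thm:long}}

Apply Theorem~\ref{thm:limit} with flux $\nu g$ and rescale time. The inner limit is the supremum of $\int y\rho(\nu,\cdot)f$ over solutions on $[0,\nu]$ of
\begin{equation}\label{eq:cal}
\partial_t(f\rho)+\partial_x(fJ)=\LL^*(f\rho),\qquad|J|\le g(\rho),\qquad\rho(0,\cdot)=\rho_0 .
\end{equation}
Any solution extends to all later times with $J=0$. In one dimension, stationarity gives $b=f'/(2f)$, so $\LL^*(f\rho)=\frac12(f\rho')'$.

The divergence of $\int da/g$ makes $G$ a bijection from $\R$ to $(0,1)$, so $c_0$ exists and is unique. Put $\bar\rho(x)=G(2x+c_0)$. Since $\bar\rho'=2g(\bar\rho)$, the pair $(\bar\rho,g(\bar\rho))$ is a stationary solution of the differential equation in \eqref{eq:cal}.

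\textbf{Part 1: Upper bound.} For a solution of \eqref{eq:cal}, let $D(t,x)=\int_x^\infty(\rho(t,\cdot)-\bar\rho)f$. It is continuous. Both scores have mean $p$, so $|D|\le\min(F,1-F)$. In the sense of distributions,
\[
D_t=f\{J-g(\bar\rho)\}-bD_x+\tfrac12D_{xx}\le\tfrac12D_{xx}-\{b+g'(\bar\rho)\}D_x ,
\]
where we used $J\le g(\rho)\le g(\bar\rho)+g'(\bar\rho)(\rho-\bar\rho)$.

The function $w=fg(\bar\rho)$ is positive and locally Lipschitz, with $w'/w=2\{b+g'(\bar\rho)\}$ almost everywhere. In the coordinate $s=\int_0^xw$, the inequality becomes
\begin{equation}\label{eq:sub}
D_t\le\tfrac12w^2D_{ss}.
\end{equation}
The coefficient does not depend on $t$. By averaging over short forward time shifts, we may assume that $D$ is smooth in $t$.

Fix $R$, and choose $L$ with $|s|\le L$ on $[-R,R]$. Choose $\kappa>0$ with $2\kappa L^2<\min_{[-R,R]}w^2$. Put $\eta_R=F(-R)+1-F(R)$ and
\[
E(t,x)=\eta_R+e^{-\kappa t}(2-s^2/L^2).
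\]
Then $E_t>\frac12w^2E_{ss}$ on $[-R,R]$, and $D\le E$ at $t=0$ and at $x=\pm R$.

Suppose $D-E$ had a positive maximum on $[0,\nu]\times[-R,R]$. There $(D-E)_t\ge0$. By \eqref{eq:sub}, $D-E$ would be strictly convex in $s$ near that interior point, which is impossible at a maximum. So $D(\nu,x)\le\eta_R+2e^{-\kappa\nu}$ for $|x|\le R$. The same bound holds for $|x|>R$, because $|D|\le\eta_R$ there.

The bound does not depend on the solution. For bounded nondecreasing $y$ we have $\int y(\rho(\nu,\cdot)-\bar\rho)f=\int D(\nu,x)\,dy(x)$. Letting $\nu\to\infty$ and then $R\to\infty$ gives the upper bound.

\textbf{Part 2: Attainment.} Let $\rho^\circ$ solve \eqref{eq:cal} with $J=0$. It is a conditional expectation of $\rho_0$, so $g(\rho^\circ)\ge g_0$ for some $g_0>0$. Put $\lambda(t)=1-e^{-g_0t/K}$ and
\[
\rho=\lambda\bar\rho+(1-\lambda)\rho^\circ,\qquad
J(t,x)=\lambda g(\bar\rho(x))+\frac{\lambda'}{f(x)}\int_x^\infty(\bar\rho-\rho^\circ(t,\cdot))f .
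\]
Substitution verifies the equation and the initial condition in \eqref{eq:cal}. The integral is at most $\min(F,1-F)\le Kf$ in absolute value. By concavity,
\[
|J|\le\lambda g(\bar\rho)+K\lambda'=\lambda g(\bar\rho)+(1-\lambda)g_0\le g(\rho).
\]
So this pair solves \eqref{eq:cal}, and $\rho(\nu,\cdot)\to\bar\rho$ uniformly as $\nu\to\infty$. \qed

\end{document}
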